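\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\RM}{\mathrm{RM}}
\newcommand{\Perr}{P_{\mathrm{err}}}
\newcommand{\ind}[1]{\mathbb{I}[#1]}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{How Much Can Iterations Help RPA Decoding of Reed-Muller Codes over BMS Channels with Erasures?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fathollahi, Rameshwar and Lalitha (2026) proved that the soft-decision Recursive Projection-Aggregation (RPA) decoder decodes the Reed-Muller code $\RM(m,r)$ over binary memoryless symmetric (BMS) channels for orders up to $\log_2 m+O(1)$, and suggested that improvements should come from multiple iterations. We study how much iterations can give, for the decoder that breaks ties by independent fair coins and whose number of iterations may depend on the recursion depth. On the channel that erases with probability $1-\alpha$ and flips the remaining bits with probability $p\in(0,1/2)$, where $0<\alpha<(1-2p)^4$, we show that the largest order decodable with the best choice of iteration counts is $\log_2 m+\log_2\log_2 m+O(1)$. A second iteration at a single depth attains this order, while the single-iteration decoder fails there with probability tending to one. The converse holds for any number of iterations, on every BMS channel with finite log-likelihood ratios and a positive erasure probability. As a consequence, the known guarantee improves by $\log_2\log_2 m-5$ on every non-degenerate BMS channel, if the receiver first takes hard decisions and deliberately erases a constant fraction of them.
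\end{abstract}

\section{Introduction}
The Reed-Muller (RM) code $\RM(m,r)$ consists of the truth tables of the $m$-variate Boolean polynomials of degree at most $r$ \cite{reed,muller}. Under optimal decoding, these codes achieve the capacity of the erasure channel \cite{kudekar} and of all binary memoryless symmetric (BMS) channels \cite{reeves,abbesandon}. Efficient decoders, such as Reed's majority logic \cite{reed}, Dumer's recursive algorithms \cite{dumer} and the algebraic decoder of \cite{ssv}, are known to tolerate constant noise only at vanishing rates.

The Recursive Projection-Aggregation (RPA) decoder of Ye and Abbe \cite{rpa} comes close to maximum-likelihood (ML) performance in simulations of short codes. It projects the received word in every direction, decodes the projections recursively, combines the results by a vote, and iterates. The cost of the nested iterations led the authors of \cite{ipa} to iterate at the top of the recursion only. Structured error patterns are studied in \cite{coset,rathore}, and an approximate density evolution for a collapsed variant of RPA is developed in \cite{cpa}.

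Rameshwar and Lalitha \cite{rl} proved that RPA decoding succeeds over the binary symmetric channel (BSC) for orders up to $\log_2m+O(1)$, and asked for the largest decodable order. The work closest to ours, by Fathollahi, Rameshwar and Lalitha \cite{frl}, treats the soft-decision decoder on any BMS channel with Bhattacharyya parameter $Z\in(0,1)$. It obtains vanishing error probability for
\begin{equation}\label{eq:frl}
r<\log_2m-\log_2\lambda,\qquad \lambda:=-\ln(1-Z).
\end{equation}
Both analyses work on the event that every recursive call is correct after its first iteration, and both point to multiple iterations as the way forward. We know of no guarantee for RPA beyond order $\log_2m+O(1)$ on a fixed channel that makes errors, and of no converse for the iterated soft-decision decoder.

We give both, for the decoder with fair random tie-breaking. On error-and-erasure channels with enough erasures, one extra iteration at one depth of the recursion reaches order $\log_2m+\log_2\log_2m-O(1)$, and without that iteration the decoder fails at the same orders (Theorem~\ref{thm:main}). No choice of iteration counts goes further by more than a constant, on any BMS channel with erasures and finite log-likelihood ratios (Theorem~\ref{thm:converse}). Since a receiver can create erasures, a simple front end improves \eqref{eq:frl} by an unbounded amount on every channel covered by \cite{frl} (Corollary~\ref{cor:all}).

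At these orders almost every first-order decoder receives only erasures, so the event used in \cite{rl,frl} essentially never occurs. A tiny fraction of them, however, see a minimum-weight parity check with a single erasure. We show that the resulting bias grows by a factor of about $2^{m/2}$ per level, until the calls near the root fill in almost all of their erasures correctly. These calls correct almost none of their errors. At a suitable depth, though, nearly every coordinate is an erasure, and a second iteration removes the remaining errors.

Voting over minimum-weight parity checks is a known idea \cite{akklr,santi}, and RPA is related to decoding with redundant code constraints in \cite{lian}. The amplification of a small bias by a recursive formula is also classical (see \cite{valiant}). Our task is to control this amplification when all votes depend on one received word and the initial bias is superpolynomially small in the blocklength.

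\section{Notation and Preliminaries}
\subsection{Notation}
We write $\log$ for $\log_2$, $\ind{\cdot}$ for an indicator, $n:=2^m$ and $n_d:=2^{m-d}$. Bits are represented by signs, so the zero codeword becomes the all-ones vector $\mathbf 1$. For a vector $X$ indexed by $\F_2^m$ and a set $D\subseteq\F_2^m$, we put $X_D:=\prod_{z\in D}X_z$, with $X_\emptyset=1$. Asymptotic statements refer to $m\to\infty$, and inequalities involving $m$ are claimed for large $m$. Implied constants and $o(\cdot)$ terms are uniform over depths, subspaces and iteration counts. We use the Chernoff, Hoeffding and Efron--Stein inequalities in their standard forms \cite{blm}.

\subsection{Reed-Muller Codes}
In sign notation, $\RM(m,r)$ is the set of vectors $((-1)^{f(z)}:z\in\F_2^m)$ with $\deg f\le r$. If $c$ is a codeword and $V$ is a subspace of dimension $d\le r$, then $(c_T:T\in\F_2^m/V)$ lies in $\RM(m-d,r-d)$ \cite[Lemma 1]{rpa}. The number of $j$-dimensional subspaces containing $V$ is a Gaussian binomial coefficient, which lies between $2^{(j-d)(m-j)}$ and $n^{j-d}$.

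\subsection{BMS Channels and RPA Decoding}
An \emph{erasure} is a channel output whose log-likelihood ratio (LLR) is zero.

\begin{definition}
For $\alpha,\beta\in(0,1)$, the channel $\mathrm{BSEC}(\alpha,\beta)$ outputs $0$ with probability $1-\alpha$. Otherwise it outputs the input sign, flipped with probability $(1-\beta)/2$.
\end{definition}

When $\mathbf 1$ is sent, the outputs $Y_z\in\{0,\pm1\}$ are i.i.d., with $\E|Y_z|=\alpha$ and $\E Y_z=\alpha\beta$. Let $x\boxplus y:=2\tanh^{-1}(\tanh(x/2)\tanh(y/2))$.

\begin{definition}[RPA decoder]
A \emph{schedule} is a list $(N_0,\dots,N_{r-2})$ of positive integers. A call of the decoder, or \emph{node}, at depth $d$ is labelled by a $d$-dimensional subspace $V$ and receives a real vector $L$ indexed by $\F_2^m/V$. The root has $V=\{0\}$ and receives the channel LLRs. A node at depth $r-1$, or \emph{leaf}, returns a first-order codeword of maximum correlation with $L$, chosen uniformly among the maximizers. Any other node repeats the following steps $N_d$ times.
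\begin{enumerate}
\item Projection: for each nonzero $v\in\F_2^m/V$, call the node $V+\langle v\rangle$ on the vector with entries $L(z)\boxplus L(z+v)$. Let $F(z,z+v)$ be its output at the coset $\{z,z+v\}$.
\item Aggregation: replace $L$ by $\widehat L$, where $\widehat L(z):=\frac1{n_d-1}\sum_{z'\ne z}F(z,z')L(z')$.
\end{enumerate}
It then returns the signs of $L$, with a fair coin for each zero entry. All random choices, in all calls, are independent.
\end{definition}

The constant schedule $N_d=N_{\max}$ gives \cite[Alg.~1]{frl}, with ties broken fairly. Fair ties make the error probability independent of the transmitted codeword, by the induction of \cite[Prop.~4]{rpa}: multiplying the input of a node by a codeword multiplies its output, in distribution, by that codeword. We therefore assume that $\mathbf 1$ is sent, and write $\Perr$ for the probability that the root does not return $\mathbf 1$.

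A node is \emph{primary} if it is reached from the root through first iterations only. Its input satisfies
\begin{equation}\label{eq:primary}
\tanh(L(T)/2)=\prod_{z\in T}\tanh(L_{\mathrm{ch}}(z)/2),\qquad T\in\F_2^m/V,
\end{equation}
where $L_{\mathrm{ch}}$ is the vector of channel LLRs. On the $\mathrm{BSEC}(\alpha,\beta)$ this reads $L(T)=\gamma_dY_T$, with $\gamma_d:=2\tanh^{-1}(\beta^{2^d})$.

\section{Main Results}
\begin{theorem}\label{thm:main}
Fix $\delta>0$ and a channel $\mathrm{BSEC}(\alpha,\beta)$ with $\alpha<\beta^4$. Let $r=r(m)$ satisfy $r-\log m\to\infty$ and
\begin{equation}\label{eq:ach}
r\le\log m+\log\log m-\log\log\frac1{\alpha\beta}-2-\delta .
\end{equation}
Put $d_0:=\lceil2\log r\rceil$.
\begin{enumerate}
\item If $N_{d_0}\ge2$ and $N_d=1$ for all $d>d_0$, then $\Perr\le n^{-1/4}$ for large $m$.
\item If $N_d=1$ for all $d$, then $\Perr\to1$.
\end{enumerate}
\end{theorem}

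\begin{theorem}\label{thm:converse}
Fix $\delta>0$ and a BMS channel with finite LLRs and erasure probability $1-\alpha\in(0,1)$. If $r\le m$ and
\begin{equation}\label{eq:conv}
r\ge\log m+\log\log m-\log\log\frac1\alpha+1+\delta,
\end{equation}
then, uniformly over all schedules, each output bit is wrong with probability $1/2+o(1)$. In particular, $\Perr\ge1/2-o(1)$.
\end{theorem}

For the channels of Theorem~\ref{thm:main}, the right-hand sides of \eqref{eq:ach} and \eqref{eq:conv} differ by less than $3+\log(5/4)+2\delta$. The largest order decodable by any schedule is thus determined up to an absolute constant. The schedule with $N_{d_0}=2$ and all other entries equal to $1$ attains it up to that constant, at no more than twice the cost of a single iteration.

\begin{corollary}\label{cor:all}
Let a BMS channel have Bhattacharyya parameter $Z\in(0,1)$ and hard-decision error probability $p$. Put $\lambda:=-\ln(1-Z)$ and
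\[
r^*:=\lfloor\log m+\log\log m-\log\lambda-5\rfloor .
\]
Let the receiver take hard decisions, keep each one independently with probability $(1-2p)^{9/2}$, and erase the rest. Let it then run the RPA decoder of order $r^*$ on the resulting LLRs, with a schedule as in Item 1 of Theorem~\ref{thm:main}. For large $m$, it decodes every $\RM(m,r)$ with $r\le r^*$ with error probability at most $n^{-1/4}$.
\end{corollary}

\begin{remark}
Theorem~\ref{thm:converse} covers constant schedules, but Item 1 of Theorem~\ref{thm:main} does not. We do not know whether the gain survives when the deep calls also iterate, and we prove no converse for channels without erasures. The proofs of both theorems use the independent fair tie-breaking. The gain is asymptotic and says nothing about short codes. It also concerns RPA only: the decoder of \cite{ssv} handles constant noise for all $r=o(\sqrt m)$.
\end{remark}

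\section{Helper Lemmas}
We first study one majority vote, and then a tree of such votes. This determines what a single iteration does. The last lemma handles the second iteration.

\subsection{Majority of Biased Votes}
For $x\in[-1,1]^k$, let $\xi_1,\dots,\xi_k$ be independent signs with means $x_1,\dots,x_k$, and define
\[
g(x):=\E\sgn(\xi_1+\dots+\xi_k),\qquad \|x\|:=\|x\|_1/\sqrt k,
\]
where $\sgn0=0$. For $k=0$, put $g:=0$. The function $g$ is multilinear, symmetric, odd and nondecreasing in each coordinate.

\begin{lemma}\label{lem:maj}
There are absolute constants $c_0,C_0,C_1>0$ such that the following hold for all $k\ge1$ and $x\in[-1,1]^k$.
\begin{enumerate}
\item If $x'\in[-\frac12,\frac12]^k$, then $|g(x)-g(x')|\le C_0\|x-x'\|$. In particular, $|g(x)|\le C_0\|x\|$.
\item If $x\in[0,1]^k$, then $g(x)\ge c_0\min(1,\|x\|)$.
\item If $\sigma\ge1$ and $x^1,\dots,x^q\in[-1,1]^k$ satisfy $\|x^a\|_1\le\sigma$, then
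\[
\Big|g(x)-\sum_ag(x^a)\Big|\le C_1\sigma\Big(\Big\|x-\sum_ax^a\Big\|+\sum_{a\ne b}\|x^a\|\,\|x^b\|\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(1) We may assume $\|x-x'\|_1\le k/4$, since otherwise $\|x-x'\|>1/4$. Every point $y$ between $x$ and $x'$ then has $\|y\|_1\le3k/4$. At such a point, $0\le\partial_jg\le\Pr[|\sum_{i\ne j}\xi_i|\le1]$. Realize $\xi_i$ as a fair coin with probability $1-|y_i|$, and as $\sgn y_i$ otherwise. The number $J$ of fair coins among the indices $i\ne j$ has $\E J\ge k/4-1$. Given $J$, the probability above is at most $2/\sqrt{J+1}$. For $k\ge8$,
\[
\E\frac1{J+1}=\int_0^1\E t^J\,dt\le\int_0^1e^{-(1-t)\E J}\,dt\le\frac8k .
\]
Hence $\partial_jg=O(k^{-1/2})$ along the segment, for all $k$.

(2) We use the Fourier expansion of majority (see \cite{odonnell}). Write $g(x)=\sum_{j\ge1}\hat g_j\sum_{|I|=j}\prod_{i\in I}x_i$. Parseval's identity gives $|\hat g_j|\le\binom kj^{-1/2}\le(j/k)^{j/2}$. The degree-$j$ part of $g$ is therefore $G_j(x,\dots,x)$, for a $j$-linear form with
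\begin{equation}\label{eq:form}
|G_j(y^1,\dots,y^j)|\le\frac{j^{j/2}}{j!}\,\|y^1\|\cdots\|y^j\|\qquad(y^1,\dots,y^j\in\mathbb R^k).
\end{equation}
Let $\Psi(t):=\sum_{j\ge1}j^{j/2}t^j/j!$, which converges for all $t$. For fair signs, $\hat g_1=\E|\sum_i\xi_i|/k\ge(3k)^{-1/2}$, by H\"older's inequality and the fourth moment. Thus $g(x)\ge\|x\|/\sqrt3-\Psi(1)\|x\|^2$ when $\|x\|\le1$. This proves the claim for small $\|x\|$. For larger $\|x\|$, scale $x$ down and use monotonicity.

(3) Put $t_a:=\|x^a\|$, $t:=\sum_at_a$, $Q:=\sum_{a\ne b}t_at_b$ and $\varepsilon:=\|x-\sum_ax^a\|$. Let $D$ be the left-hand side.

Suppose first that $t,\varepsilon\le1$. Expanding each $G_j$ by multilinearity and using \eqref{eq:form} gives $D\le\Psi(t+\varepsilon)-\sum_a\Psi(t_a)$. A nonconstant sequence of indices has two consecutive entries that differ, so $t^j-\sum_at_a^j\le(j-1)Q$. Hence $D\le\Psi'(2)\varepsilon+\Psi'(1)Q$.

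Suppose next that some $t_a>1/2$. Then $\sqrt k<2\sigma$ and $\sum_{b\ne a}t_b\le Q$. Since $|\partial_jg|\le1$ on the cube,
\[
D\le|g(x)-g(x^a)|+\sum_{b\ne a}|g(x^b)|\le2\sigma(\varepsilon+2Q).
\]

In the remaining case, all $t_a\le1/2$ and $\max(t,\varepsilon)>1$. Item 1 gives $D\le1+C_0t$. If $t>1$, then $Q\ge t^2-t/2\ge t/2$, so $D\le2(1+C_0)Q$. Otherwise $D\le(1+C_0)\varepsilon$.
\end{proof}

\subsection{Amplification along the Recursion}
Fix $\theta\in(0,1]$, $\alpha\in(0,\theta^4)$ and $\zeta\in(0,1)$. Let $s\in\{r-1,r+1\}$ and $S:=2^s$, and assume that
\begin{equation}\label{eq:regime}
r-\log m\to\infty,\qquad 2S\log\frac1{\alpha\theta}\le(1-\zeta)\,m\log m .
\end{equation}
Let $(X_z:z\in\F_2^m)$ be i.i.d.\ in $\{0,\pm1\}$, with $\E|X_z|=\alpha$ and $\E X_z=\alpha\theta$. For a subspace $V$, let $\Gamma(V)$ be the set of subspaces $B\supset V$ with $\dim B=\dim V+1$ and $X_{B\setminus V}\ne0$. The letter $U$ always denotes a subspace of dimension $s$.

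\begin{lemma}\label{lem:amp}
For each subspace $B$ of dimension $r-1$, let $\mu(B)\in[-1,1]$ be a function of $(X_z:z\notin B)$ with
\begin{equation}\label{eq:leaf}
\E\Big|\mu(B)-\sum_{U\supseteq B}X_{U\setminus B}\Big|\le n^7\alpha^{3S/2-2^{r-1}} .
\end{equation}
For subspaces of smaller dimension, define
\begin{equation}\label{eq:rec}
\mu(V):=g\big((X_{B\setminus V}\,\mu(B))_{B\in\Gamma(V)}\big).
\end{equation}
Then, for large $m$, $\E[1-\mu(V)]\le n^{-1/3}$ whenever $\dim V\le\zeta\log m$.
\end{lemma}

\begin{proof}
By \eqref{eq:regime}, $r\sim\log m$, $S=O(m\log m)$ and $n=e^{o(S)}$. Write $a\lesssim b$ for $a\le2^{O(r^2)}b$, and $a\asymp b$ if also $b\lesssim a$. Note that $2^{O(r^2)}=n^{o(1)}$.

Let $\cF$ be the $\sigma$-field of the erasure pattern $(|X_z|)$, and let $d$ denote $\dim V$. By induction, $\mu(V)$ depends only on coordinates outside $V$. The sets $B\setminus V$ are the nonzero cosets of $V$. Hence $k(V):=|\Gamma(V)|$ is binomial with mean $\bar k_d:=(n_d-1)\alpha^{2^d}$, and, given $\cF$, the signs $X_{B\setminus V}$ with $B\in\Gamma(V)$ are independent with mean $\theta^{2^d}$.

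There are at most $n^{2s-j-d}$ ordered pairs $U,U'\supseteq V$ with $\dim(U\cap U')=j$. Each satisfies
\begin{equation}\label{eq:pair}
\E|X_{U\setminus V}X_{U'\setminus V}|=\alpha^{2S-2^j-2^d},\qquad
\E[X_{U\setminus V}X_{U'\setminus V}\mid\cF]=\theta^{2S-2^{j+1}}|X_{U\setminus V}X_{U'\setminus V}| .
\end{equation}

\emph{Step 1: Scales.} For $d\le r-1$, put
\[
\kappa_d:=\max(1,n\alpha^{2^d}),\qquad w_d:=\prod_{j=d}^{r-2}\kappa_j^{-1/2},\qquad A_d:=w_d\,n^{s-d}\alpha^{S-2^d}.
\]
We have $1\le n/\kappa_j=\min(\alpha^{-2^j},n)$. Use the first term of the minimum for $j\le\log m$, and the second for larger $j$. Since $m(r-\log m)=o(S)$, this gives
\begin{equation}\label{eq:w}
n^{-(s-d)/2}\le w_d\le n^{-(s-d)/2}e^{o(S)} .
\end{equation}
Let $h:=\lceil(S/m)\log(1/(\alpha\theta^2))\rceil+1$ and $d_1:=s-h$, so that
\begin{equation}\label{eq:h}
n\le n^h(\alpha\theta^2)^S\le n^2 .
\end{equation}
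By \eqref{eq:regime}, $h\to\infty$ and $h\le\log m+2$. Hence $0\le d_1\le r-2$ and $2^{d_1}=O(mh2^{-h})=o(m)$. Set $M:=A_{d_1}\theta^{S-2^{d_1}}$. From \eqref{eq:regime}, \eqref{eq:w} and \eqref{eq:h},
\begin{equation}\label{eq:M}
2^{-m\log m}\le n^{h/2}(\alpha\theta)^S\le M\le\alpha^{S/2}e^{o(S)}\le1/n .
\end{equation}

\emph{Step 2: From the leaves to depth $d_1$, the contributions of the subspaces $U$ add up.}
Call $V$ \emph{regular} if $m^{-6}\kappa_d\le\max(k(V),1)\le m^6\kappa_d$. Let $\cG(V)$ be the event that all subspaces of dimension at most $r-2$ containing $V$ are regular. It is determined by the erasures outside $V$.

We have $n\alpha^{2^d}/m^2\le\bar k_d\le\kappa_d$, and the lower bound in the definition of regularity can fail only if $\kappa_d>m^6$. By the Chernoff bound, a subspace is therefore irregular with probability at most $2e^{-m^4/8}$. There are at most $n^r$ subspaces to consider, so $\cG(V)$ fails with probability at most $e^{-m^3}$.

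We define $\cF$-measurable weights $w(V,U)\in[0,1]$, which vanish unless $V\subseteq U$. For $V\subseteq U$ and $d=r-1$, let $w(V,U):=|X_{U\setminus V}|$. For $V\subseteq U$ and $d\le r-2$, let
\[
x^U:=\big(X_{U\setminus V}\,w(B,U)\big)_{B\in\Gamma(V)},\qquad w(V,U):=g(|x^U|),
\]
where the absolute value is entrywise. Put $\ell(V):=\sum_{U\supseteq V}w(V,U)X_{U\setminus V}$. This also depends only on coordinates outside $V$. Since $g$ is odd and $X_{U\setminus V}=X_{U\setminus B}X_{B\setminus V}$ for $V\subset B\subseteq U$,
\begin{equation}\label{eq:ell}
\ell(V)=\sum_Ug(x^U),\qquad \sum_Ux^U=\big(X_{B\setminus V}\,\ell(B)\big)_{B\in\Gamma(V)} .
\end{equation}

If $X_{U\setminus V}\ne0$, then $x^U$ has between $1$ and $S$ nonzero entries. Items 1 and 2 of Lemma~\ref{lem:maj} then give $c_0\|x^U\|/S\le w(V,U)\le C_0\|x^U\|$. A downward induction on $d$, which loses a factor $m^{O(1)}$ per level, shows that
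\begin{equation}\label{eq:weights}
w(V,U)\asymp w_d|X_{U\setminus V}|\quad\text{and}\quad\|x^U\|\lesssim w_d|X_{U\setminus V}|\qquad\text{on }\cG(V).
\end{equation}

Let $\rho_d:=A_d^{-1}\max_V\E\big[|\mu(V)-\ell(V)|\,\ind{\cG(V)}\big]$, where the maximum is over subspaces of dimension $d$. By \eqref{eq:leaf}, $\rho_{r-1}\le n^7\alpha^{S/2}$. Now let $d_1\le d\le r-2$. If $k(V)=0$, then $\mu(V)=\ell(V)=0$. Otherwise, Item 3 of Lemma~\ref{lem:maj} with $\sigma=S$, together with \eqref{eq:ell} and \eqref{eq:weights}, gives on $\cG(V)$
\[
|\mu(V)-\ell(V)|\le\frac{m^{O(1)}}{\sqrt{\kappa_d}}\sum_B|X_{B\setminus V}|\,|\mu(B)-\ell(B)|+2^{O(r^2)}w_d^2\sum_{U\ne U'}|X_{U\setminus V}X_{U'\setminus V}| .
\]
Here $B$ ranges over all $(d+1)$-dimensional subspaces containing $V$. We have $\cG(V)\subseteq\cG(B)$, and $X_{B\setminus V}$ is independent of $|\mu(B)-\ell(B)|\,\ind{\cG(B)}$. Also $A_d=n\alpha^{2^d}\kappa_d^{-1/2}A_{d+1}$. Taking expectations and using \eqref{eq:pair}, we obtain
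\[
\rho_d\le m^{O(1)}\rho_{d+1}+2^{O(r^2)}\sum_{j=d}^{s-1}w_d\,n^{s-j}\alpha^{S-2^j}.
\]
By \eqref{eq:w}, the $j$th summand is at most $e^{o(S)}$ times $n^{(s-j)/2}\alpha^{S-2^j}$. The latter is log-convex in $j$. It equals $(\sqrt\alpha/\theta)^Se^{o(S)}$ at $j=d_1$, by \eqref{eq:h}, and $\alpha^{S/2}e^{o(S)}$ at $j=s-1$. Unrolling the recurrence thus gives $\rho_{d_1}\le(\sqrt\alpha/\theta)^Se^{o(S)}$. Since $\alpha<\theta^4$, every $V$ of dimension $d_1$ satisfies
\begin{equation}\label{eq:linear}
\E\big[|\mu(V)-\ell(V)|\,\ind{\cG(V)}\big]\le(\sqrt\alpha/\theta^2)^Se^{o(S)}M\le M/n .
\end{equation}

\emph{Step 3: At depth $d_1$, the sum is close to a positive function of the erasures.}
Let $d=d_1$. Put $K:=\sum_{U\supseteq V}|X_{U\setminus V}|$ and
\[
\bar\ell:=\E[\ell(V)\mid\cF]=\theta^{S-2^d}\sum_Uw(V,U).
\]
Then $\E K\asymp n^{s-d}\alpha^{S-2^d}$, and \eqref{eq:weights} gives $\bar\ell\asymp MK/\E K$ on $\cG(V)$.

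Pairs with $U\cap U'=V$ involve disjoint coordinates, so they contribute neither to $\Var K$ nor to $\Var(\ell(V)\mid\cF)$. For the other pairs, bound each covariance by the mean of the product. From \eqref{eq:pair} and \eqref{eq:weights},
\[
\Var K\lesssim R\,(\E K)^2,\qquad \E\big[(\ell(V)-\bar\ell)^2\,\ind{\cG(V)}\big]\lesssim RM^2,\qquad R:=\sum_{j=d+1}^sn^{d-j}(\alpha\theta^2)^{2^d-2^j}.
\]
The summands of $R$ are log-convex in $j$. The first is $n^{-1+o(1)}$ because $2^d=o(m)$, and the last is at most $1/n$ by \eqref{eq:h}. Hence $R\le n^{-1+o(1)}$.

Define $u(V):=\bar\ell$ if $\cG(V)$ holds and $|K/\E K-1|\le1/2$, and $u(V):=M$ otherwise. Then $u(V)$ is $\cF$-measurable and $u(V)\asymp M$. On $\cG(V)$ we have $|\bar\ell-u(V)|\lesssim M|K/\E K-1|$. The complement of $\cG(V)$ contributes at most $2e^{-m^3}\le M/n$ to $\E|\mu(V)-u(V)|$. With \eqref{eq:linear} and the Cauchy--Schwarz inequality, we conclude that
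\[
\E|\mu(V)-u(V)|\le Mn^{-1/2+o(1)}.
\]

\emph{Step 4: Growth by a factor of about $\sqrt n$ per level.}
Put $M_d:=Mn^{(d_1-d)/2}$, and let $d_2$ be the largest integer with $M_{d_2}\ge n^{-2/5}$. Then $d_2<d_1$ and $M_{d_2}<n^{1/10}$. By \eqref{eq:regime} and \eqref{eq:M}, $M_d\ge n^{(s-d-(1-\zeta)\log m)/2}$. Since $s-\log m\to\infty$, it follows that $d_2>\zeta\log m$. For $d<d_1$ we have
\begin{equation}\label{eq:dense}
\bar k_d\theta^{2^d}\ge ne^{-O(2^d)}=n^{1-o(1)},\qquad\Pr[k(V)<\bar k_d/2]\le e^{-\sqrt n}.
\end{equation}

We claim that, for $d_2\le d\le d_1$, there are numbers $\Lambda_d=n^{o(1)}$, $\Lambda_d\ge1$, and $\cF$-measurable variables $u(V)\in[0,1]$ with
\begin{equation}\label{eq:profile}
\Lambda_d^{-1}\min(1,M_d)\le u(V)\le\Lambda_dM_d,\qquad \E|\mu(V)-u(V)|\le\Lambda_dM_d/\sqrt n .
\end{equation}
Step 3 is the case $d=d_1$. Assume the claim at depth $d+1>d_2$, so that $u(B)\le n^{-2/5+o(1)}\le1/2$. If $k(V)<\bar k_d/2$, set $u(V):=\min(1,M_d)$. This event contributes at most $M/n$ to the error. Otherwise set
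\[
\tilde\mu:=g\big((X_{B\setminus V}u(B))_{B\in\Gamma(V)}\big),\qquad u(V):=\E[\tilde\mu\mid\cF]=g\big((\theta^{2^d}u(B))_{B\in\Gamma(V)}\big),
\]
where the last equality uses multilinearity. Items 1 and 2 of Lemma~\ref{lem:maj}, with \eqref{eq:dense}, give
\[
e^{-O(2^d)}\Lambda_{d+1}^{-1}\min(1,M_d)\le u(V)\le C_0\Lambda_{d+1}M_d .
\]
Item 1 also gives $|\mu(V)-\tilde\mu|\le C_0(\bar k_d/2)^{-1/2}\sum_B|\mu(B)-u(B)|$. The mean of this bound is at most $e^{O(2^d)}\Lambda_{d+1}M_{d+1}$. Finally, changing one sign $X_{B\setminus V}$ changes $\tilde\mu$ by at most $2C_0\Lambda_{d+1}M_{d+1}/\sqrt{k(V)}$. The Efron--Stein inequality then yields $\E[|\tilde\mu-u(V)|\mid\cF]\le2C_0\Lambda_{d+1}M_{d+1}$.

As $M_{d+1}=M_d/\sqrt n$, this proves \eqref{eq:profile} with $\Lambda_d=e^{O(2^d)}\Lambda_{d+1}$. These numbers remain $n^{o(1)}$, because $\sum_{d<d_1}2^d=o(m)$.

\emph{Step 5: Saturation.}
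Let $d<d_2$. Suppose that, for some $t\ge n^{-9/20}$ and $\eta>0$, every $B$ of dimension $d+1$ has an $\cF$-measurable $u(B)\in[t,1]$ with $\E|\mu(B)-u(B)|\le\eta t$. Put $\Delta:=\bar k_d\theta^{2^d}t/8\ge n^{11/20-o(1)}$.

If $k(V)\ge\bar k_d/2$, then $\sum_BX_{B\setminus V}u(B)$ has mean at least $4\Delta$ given $\cF$. By Hoeffding's inequality, it is at least $3\Delta$ except with probability $e^{-\Delta^2/(2n)}$. By Markov's inequality, $\sum_B|\mu(B)-u(B)|\le\Delta$ except with probability $n\eta t/\Delta\le\eta e^{O(2^d)}$. When both bounds hold, the arguments of $g$ in \eqref{eq:rec} sum to at least $2\Delta$, and Hoeffding's inequality gives $1-\mu(V)\le2e^{-2\Delta^2/n}$. Therefore
\[
\E[1-\mu(V)]\le\eta e^{O(2^d)}+1/n .
\]

For $d=d_2-1$, the supposition holds by \eqref{eq:profile}, with $t=\Lambda_{d_2}^{-1}\min(1,M_{d_2})$ and $\eta=n^{-2/5+o(1)}$. The conclusion at one depth gives the supposition at the next, with $u=t=1$. Hence $\E[1-\mu(V)]\le n^{-2/5+o(1)}\le n^{-1/3}$ for all $d<d_2$.
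\end{proof}

\subsection{One Iteration Fills Erasures and Keeps Errors}
Under the hypotheses of Theorem~\ref{thm:main}, put $\zeta:=1-2^{-\delta}$. Then \eqref{eq:ach} says that $2^{r+2}\log(1/(\alpha\beta))\le(1-\zeta)m\log m$.

\begin{lemma}\label{lem:one}
Under the hypotheses of Theorem~\ref{thm:main}, let $F_V$ be the output of a primary node $V$ at depth $d\le\zeta\log m$, and suppose that $N_j=1$ for all $j\ge d$. Then, for every coset $T$ of $V$ and $y\in\{\pm1\}$,
\[
\Pr[F_V(T)\ne1\mid Y_T=0]\le n^{-1/3},\qquad \Pr[F_V(T)\ne y\mid Y_T=y]\le n^{-1/3}.
\]
\end{lemma}

\begin{proof}
The decoder commutes with translations in distribution, so take $T=V$. For $B\supseteq V$, let $f(B):=\E[F_B(B)\mid Y]$ be the mean output at the zero coset of a descendant labelled $B$. By \eqref{eq:primary}, it does not depend on the path leading to $B$. Given $Y$, different children of a node have independent outputs. Hence, for $V'\supseteq V$ of dimension at most $r-2$,
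\begin{equation}\label{eq:f}
f(V')=g\big((Y_{B\setminus V'}f(B))_{B\in\Gamma(V')}\big),
\end{equation}
where $\Gamma$ is defined from $Y$. For a leaf $B$, let $P\subseteq\F_2^m/B$ be the set of nonzero cosets $T'$ with $Y_{T'}\ne0$. Then $\Pr[|P|\ge j]\le n^j\alpha^{j2^{r-1}}$.

\emph{The erased case.} Apply Lemma~\ref{lem:amp} with $X=Y$, $\theta=\beta$ and $s=r+1$. Let $\mu(B)$ be the mean output of the leaf $B$ at $0$ when its input at $0$ is set to zero. If $Y_V=0$, then $f=\mu$ at all leaves containing $V$, and so $f(V)=\mu(V)$ by \eqref{eq:f}.

It remains to check \eqref{eq:leaf}. The subspaces $U\supseteq B$ with $Y_{U\setminus B}\ne0$ correspond to the triples in $P$ that sum to zero. Suppose that $|P|\le4$. Then there is at most one such triple, since two of them cover at least five points.

If there is no such triple, then $0$ is outside the affine hull of $P$. Some first-order codeword is then $1$ on $P$ and $-1$ at $0$. Multiplication by it permutes the maximizers, so $\mu(B)=0$. If there is one triple, its affine hull consists of itself and $0$, so $P$ is affinely independent. Every maximizer then agrees with the input signs on $P$, and its value at $0$ is the product $Y_{U\setminus B}$ of the signs on the triple.

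Thus the difference in \eqref{eq:leaf} vanishes when $|P|\le4$, and it is always at most $n^2$ in absolute value. Its mean absolute value is at most $n^7\alpha^{5\cdot2^{r-1}}$, as required. Since $\mu(V)$ is independent of $Y_V$, the first claim follows.

\emph{The unerased case.} Apply Lemma~\ref{lem:amp} with $X=|Y|$, $\theta=1$, $s=r-1$ and $\mu(B):=1-2\,\ind{|P|\ge3}$. The sum in \eqref{eq:leaf} equals $1$, and the left-hand side is at most $2n^3\alpha^{3\cdot2^{r-1}}$. So \eqref{eq:leaf} holds.

For $Y_B\ne0$, put $\nu(B):=Y_Bf(B)$. If $Y_{V'}\ne0$, then \eqref{eq:f} and oddness give $\nu(V')=g((\nu(B))_{B\in\Gamma(V')})$. Any set of at most three points over $\F_2$ is affinely independent, so a leaf with $Y_B\ne0$ and $|P|\le2$ has $\nu(B)=1$. Hence $\nu\ge\mu$ at these leaves. By monotonicity, $\nu(V)\ge\mu(V)$ whenever $Y_V\ne0$. Again $\mu(V)$ is independent of $Y_V$, and the second claim follows.
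\end{proof}

\subsection{Nearly Constant LLR Vectors}
\begin{lemma}\label{lem:basin}
Consider any schedule and a node at depth $d=r-i$. Let $L$ be its input, or its vector at the start of some iteration. The node returns $\mathbf 1$ if either
\begin{enumerate}
\item all entries of $L$ are positive, or
\item $\frac1{n_d}\sum_z|L(z)/\tau-1|\le48^{-i}$ for some $\tau\in(0,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both parts are inductions on $i$.

(1) At a leaf, $\mathbf 1$ is the unique maximizer. At any other node, the projections are positive, all children return $\mathbf 1$, and so $L$ stays positive.

(2) Put $\epsilon_z:=|L(z)/\tau-1|$, and let $\bar\epsilon$ be the average of these numbers. At a leaf, any codeword other than $\mathbf 1$ equals $-1$ on at least $n_d/2$ coordinates. The sum of $L/\tau$ over them is at least $n_d/2-n_d/48>0$, so $\mathbf 1$ is the unique maximizer.

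Let $i\ge2$ and $\tau':=\tau\boxplus\tau$. Then $\tau^2/4\le2\tanh^2(\tau/2)\le\tau'\le1$. Differentiation gives $|\partial_x(x\boxplus y)|\le|\tanh(y/2)|\le|y|/2$. Changing one argument at a time, we get
\[
\big|(L(z)\boxplus L(z'))/\tau'-1\big|\le2(\epsilon_z+\epsilon_{z'}+\epsilon_z\epsilon_{z'}).
\]
The average of the right-hand side over pairs $z\ne z'$ is at most $4\bar\epsilon+2\bar\epsilon^2\le6\cdot48^{-i}$. Each unordered pair is a coordinate of exactly one child. By Markov's inequality, at least $7/8$ of the children satisfy the hypothesis for $i-1$ with $\tau'$, and return $\mathbf 1$. Consequently, for every $z$,
\[
(n_d-1)\widehat L(z)/\tau\ge\tfrac34(n_d-1)-n_d\bar\epsilon>0 .
\]
Item 1 handles any further iterations.
\end{proof}

\section{Proofs of Main Results}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
(1) We have $r^2\le2^{d_0}\le2r^2$ and $d_0+1\le\zeta\log m$. Consider a primary node at depth $d\le d_0$, and let $q_d$ be the probability that it does not return $\mathbf 1$. Put $a:=\alpha^{2^d}$ and $b:=\beta^{2^d}$, both of which are $n^{-o(1)}$. The input is $\gamma_dy$, where the entries $y_z\in\{0,\pm1\}$ are i.i.d.\ with $\E|y_z|=a$ and $\E y_z=ab$. By Hoeffding's inequality, except with probability $1/n$,
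\begin{equation}\label{eq:typical}
\sum_z|y_z|\le2an_d\qquad\text{and}\qquad\Big|\frac1{n_d-1}\sum_{z'\ne z}y_{z'}-ab\Big|\le n^{-1/3}\quad\text{for all }z .
\end{equation}

First let $d=d_0$, and consider the first iteration. Let $\phi$ be the fraction of ordered pairs $z\ne z'$ with $y_zy_{z'}=0$ and $F(z,z')=-1$. Lemma~\ref{lem:one}, applied to the children, gives $\E\phi\le n^{-1/3}$. So $\phi\le n^{-1/24}$ except with probability $n^{-7/24}$. Under \eqref{eq:typical}, the fraction of pairs with $y_zy_{z'}\ne0$ is at most $4a^2$. On these events, with $\tau:=\gamma_dab\le1$,
\[
\frac1{n_d}\sum_z\Big|\frac{\widehat L(z)}\tau-1\Big|\le\frac{n^{-1/3}+2n^{-1/24}+8a^2}{ab}\le n^{-1/24+o(1)}+8\Big(\frac\alpha\beta\Big)^{r^2}\le48^{-r}.
\]
Since $N_{d_0}\ge2$, the vector $\widehat L$ starts another iteration. The node then returns $\mathbf 1$ by Item 2 of Lemma~\ref{lem:basin}. Hence $q_{d_0}\le2n^{-7/24}$.

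Now let $d<d_0$. Suppose that \eqref{eq:typical} holds and that at most a fraction $ab/4$ of the children in the first iteration fail. Then $\widehat L(z)/\gamma_d\ge ab/2-n^{-1/3}>0$ for all $z$, and the node returns $\mathbf 1$ by Item 1 of Lemma~\ref{lem:basin}. Markov's inequality gives
\[
q_d\le4(\alpha\beta)^{-2^d}q_{d+1}+1/n .
\]
The factors multiply to at most $4^{d_0}(\alpha\beta)^{-2r^2}=n^{o(1)}$. Therefore $\Perr=q_0\le n^{-7/24+o(1)}\le n^{-1/4}$.

(2) With probability tending to one, at least $\alpha(1-\beta)n/4$ coordinates have $Y_z=-1$. By Lemma~\ref{lem:one} at the root, the expected number of coordinates with $Y_z=-1$ and output $1$ is at most $n^{2/3}$. Markov's inequality gives $\Perr\to1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Let $r_0\sim\log m$ be the least integer satisfying \eqref{eq:conv}. Let $\mathcal E$ be the event that every affine subspace of dimension $r_0-1$ contains an erasure. There are at most $n^{r_0}$ such subspaces, so $\mathcal E$ fails with probability at most
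\[
n^{r_0}\alpha^{2^{r_0-1}}\le n^{r_0-2^\delta\log m}\to0 .
\]
Fix a received word in $\mathcal E$. We show, upwards from the leaves, that the output of every primary node has the same distribution as its negative.

Since $r\ge r_0$, every primary leaf has zero input, by \eqref{eq:primary}. It returns a uniformly random first-order codeword, so the claim holds there.

Consider any other primary node. In its first iteration, the outputs of its children are independent, and each is symmetric under negation. The first vector $\widehat L$ is linear in these outputs, so it is symmetric too. Now $(-x)\boxplus(-y)=x\boxplus y$. Negating the vector at the start of a later iteration therefore leaves all recursive calls unchanged, and negates the aggregated vector. Later iterations use fresh coins, so the symmetry survives any number of them. It also survives the final sign decision.

Thus, given $\mathcal E$, each output bit of the root is wrong with probability exactly $1/2$.
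\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
Hard decisions, with fair ties, turn the channel into a BSC with $0<p\le Z/2$. Hence $\beta:=1-2p$ lies in $(0,1)$ and satisfies $\ln(1/\beta)\le\lambda$. After the deliberate erasures, the channel is the $\mathrm{BSEC}(\alpha,\beta)$ with $\alpha=\beta^{9/2}<\beta^4$. Moreover,
\[
\log\frac1{\alpha\beta}\le\frac{11}{2\ln2}\,\lambda<8\lambda .
\]
So $r^*$ satisfies \eqref{eq:ach} for some fixed $\delta>0$, and $r^*-\log m\to\infty$. By Theorem~\ref{thm:main}, each codeword of $\RM(m,r^*)$ is decoded with error probability at most $n^{-1/4}$. This code contains $\RM(m,r)$ for every $r\le r^*$.
\end{proof}

\end{document}
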